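# One Potential for DART: A Short Proof of the Convergence Times under Weight Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

Averaging the weights of networks trained on different augmentations is a useful way to improve generalization. Jain et al. support their version of this idea, DART, with three bounds on the time that the averaged network needs to learn a feature or a noisy patch. In this work, we derive all three bounds from one elementary lemma: a concave function of the overlaps between weights and patch grows steadily during training, and by Jensen's inequality averaging cannot decrease it. The proof uses the original dynamics, controls the cross terms at all times, and covers every averaging schedule at once. It also shows that the second bound is attained under frequent averaging, up to a logarithmic factor, while the third is not tight.

## 1. Introduction

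A network can fit its training set through features that recur at test time, or through the noise in individual examples. Which of these it uses depends on which is learned first. Diversify-Aggregate-Repeat Training (DART) [6] trains $m$ branches on different augmentations and periodically replaces them by their mean. Its theoretical result consists of three propositions, which bound the learning time of a feature, of a noisy patch, and of a noisy patch after an intermediate aggregation.

To our knowledge, the only existing derivation of these propositions is the original one. It treats them separately and relies on several unproved steps. The form of the weights is postulated, relative growth rates are assumed to equal feature frequencies, and cross terms are discarded according to their size at initialization. We show that a shorter argument needs none of these steps. Our contributions are as follows:

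- We prove one bound (Theorem 1) that holds for both kinds of patches and all aggregation schedules. The whole proof is in Section A of the Supplementary, and uses only the inequalities of Jensen, Markov and Chebyshev.
- We obtain Propositions 1–3 of [6], with their stated rates, by substitution. The original statements are informal, so Section 5 gives them a precise meaning.
- We examine how far these upper bounds describe a real delay in learning noise (Section 6).

## 2. Background: Escape from a Small Initialization

Let $b$ be the inner product of a channel with a patch, which we call their *overlap*. If all other patches are ignored, a small positive overlap obeys $\dot b=\mu b^{q-1}$. Starting from $a$, it reaches 1 in time $O(1/(\mu a^{q-2}))$, because $\int b^{1-q}\,db$ increases at the constant speed $\mu$.

DART adds two difficulties. The branches have different rates $\mu$, many of which may be zero. Moreover, patches that have already been learned keep pushing on those that have not.

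## 3. Related Works

### 3.1. Feature learning in a single network

The data model and the calculation in Section 2 are due to Shen et al. [7], who build on Allen-Zhu and Li [1]. Linearizing a differential inequality by integrating the reciprocal of its nonlinearity is classical; see Bihari [3]. Cao et al. [4] give a rigorous analysis of a related model. It begins with a stage in which the loss derivative has constant order, and it bounds the initialization scale from below in terms of $n/\sqrt d$. Both features have counterparts in our setup.

### 3.2. Averaging several networks

The closest work is Jain et al. [6], to whom the three propositions belong. Lookaround [8] is a similar algorithm with more frequent averaging. Huang et al. [5] and Bao et al. [2] study feature learning under federated averaging, with generalization as their goal. Our addition is to use the concavity of the classical integral to carry the escape-time calculation through aggregation. No result from these papers is used in our proofs.

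## 4. Proposed Method: A Concave Potential

Fix a patch and a channel, and let $b_j$ be their overlap in branch $j$. Let $H$ be the integral from Section 2, continued linearly below the starting level and above 1. We follow the single number $\Psi=\frac1m\sum_jH(b_j)$ through the steps of the algorithm.

1. **Diversify:** While the branches train, $\Psi$ grows at least half as fast as their mean rate.
2. **Aggregate:** Since $H$ is concave, averaging cannot lower $\Psi$.
3. **Repeat:** The gains add up, so the mean overlap reaches 1 within a time that does not depend on the schedule.

The other patches enter only through $0\le\phi'\le1$, so their overlaps never have to be tracked.

## 5. Theoretical Results

**Preliminaries and Setup:** There are $n$ examples. Each has a label $y\in\{\pm1\}$, a feature patch $yv_k$, and an independent noisy patch $\epsilon\sim\mathcal N(0,\frac{\sigma^2}{d}I_d)$. The features $v_1,\dots,v_K$ are orthonormal, and $v_k$ occurs in a fraction $\rho_k>0$ of the examples. The network is

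$$F(w,x)=\sum_{c=1}^C\big(\phi(w_c\cdot x_1)+\phi(w_c\cdot x_2)\big),$$

where $\phi$ is the odd function with derivative

$$g(s)=\min(|s|,1)^{q-1},\qquad q\ge3.$$

**Data Augmentations:** Branch $j\in\{1,\dots,m\}$ sees the dataset with each $v_k$ replaced by $v_{k+j}$, with indices taken modulo $K$. Augmentation preserves the law of a noisy patch. For statements about learning noise we assume, as [6] does, that all $nm$ noisy patches are independent.

Since $\phi$ is odd, we can absorb the labels into the patches. Let $Z_j$ be the list of the $2n$ patches of branch $j$, each multiplied by its label. Its entries are features $v_k$ and noisy patches $y\epsilon$.

**Training Dynamics:** Gradient flow in branch $j$ has the form

$$\dot w_c^j=\frac1n\sum_{u\in Z_j}\ell_u(t)\,g(w_c^j\cdot u)\,u, \tag{1}$$

where $\ell_u$ is the magnitude of the loss derivative on the example containing $u$. Jain et al. set $\ell_u=(1+o(1))/2$ before deriving any of their propositions. We assume less: each $\ell_u$ is continuous between aggregations and, for a constant $\kappa>0$,

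$$\kappa\le\ell_u(t)\le1. \tag{2}$$

The channels start from $w_c(0)\sim\mathcal N(0,\sigma_0^2I_d)$, independently of each other and of the data. The initialization is small, in the sense that $\sigma_0\le1$ and $\sigma_0\sigma\le1$. As in the DART algorithm, the branches share their starting point. Independent starting points are covered by a remark in Section A.

**Weight Averaging:** A bar denotes a mean over branches, so the averaged model has weights $\bar w_c$. An *aggregation* replaces every $w_c^j$ by $\bar w_c$. A *schedule* is any locally finite set of aggregation times, possibly empty. These times divide training into *rounds*. A patch $z$ is *learned* when $\bar w_c\cdot z\ge1$ for some channel $c$.

**Theorem 1.** *Let $z$ be a patch that occurs in a fraction $p>0$ of the $nm$ examples of all branches. Put $(r,\beta)=(1,\sigma)$ if $z$ is a feature, and $(r,\beta)=(\sigma,\sigma+\sigma^2)$ if $z$ is noisy. With probability at least*

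$$1-e^{-C/7}-\frac4d-\frac{2^{q+3}\,\beta}{\kappa\,p\,r^2(\sigma_0r)^{q-1}\sqrt d}, \tag{3}$$

*under every schedule, $z$ is learned at all times*

$$t\ \ge\ \tau:=\frac{2^{q+1}}{\kappa\,p\,\sigma_0^{q-2}r^q}.$$

**Notation:** In the propositions, the constants in $O(\cdot)$ depend only on $q$ and $\kappa$. A statement holds *with high probability if $X\ll Y$* when, for each $\delta>0$, its probability is at least $1-e^{-C/7}-\delta$ once $X/Y$ is small enough. How small may depend on $\delta,q,\kappa,\sigma,\sigma_0$ and, for noisy patches, on $m$.

The symbol $\ll$ is not defined in [6]. Our reading agrees with its use there, where $\sigma^2$ is treated as $O(1)$ and $n\sigma_0/\sigma$ as being of order $n$. When these parameters vary, (3) gives the explicit requirement. Section B.2 shows that some dependence on the scales is unavoidable, and that (2) cannot simply be dropped.

**Proposition 1.** *If $m=K$ and $\sigma^q/\sqrt d\ll1/K$, then with high probability the averaged model learns any given feature $v_k$ in time*

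$$O\!\left(\frac{K}{\sigma_0^{q-2}}\right).$$

*The same holds for all $K$ features together, with $Ke^{-C/7}$ in place of $e^{-C/7}$.*

**Proposition 2.** *If $d\gg n^2$, then with high probability the averaged model learns any given noisy patch in time*

$$O\!\left(\frac{nm}{\sigma_0^{q-2}\sigma^q}\right).$$

**Proposition 3.** *Let the branches be aggregated at time $T$. If $d\gg n^2$, then with high probability any given noisy patch $z$ is learned at all times beyond*

$$T+O\!\left(\frac{n\,m^{q-2}d^{(q-2)/2}}{\sigma^{2q-2}}\right).$$

*The bound also holds if every channel is restarted at time $T$ from the idealized weights of [6],*

$$\frac1m\sum_{j=1}^m\sum_{u\in S_j}u, \tag{4}$$

*where $S_j$ is a set of distinct patches from $Z_j$, and $z$ belongs to one of these sets.*

For a patch that is absent from (4), the idealized version is false (Section B.2). The statement about the actual trajectory has no such restriction.

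## 6. Analysis of the Theoretical Results

### 6.1. Learning Rare Features

Theorem 1 depends on the frequencies only through their mean over branches. For any $m$, the feature $v_k$ has $p=\frac1m\sum_j\rho_{k-j}$, and it is learned in time $O(1/(p\sigma_0^{q-2}))$ if $\sigma^q/\sqrt d\ll p$. This is the rate in Corollary 1.1 of [6]. A rare feature therefore benefits as soon as one branch sees it often.

### 6.2. Delay in Learning Noise

Proposition 2 is an upper bound, but [6] also interprets it as a slowdown by a factor of $m$. Whether this slowdown occurs depends on the schedule.

**Proposition 4.** *Let $z$ be a noisy patch. The following hold with probability at least (3).*

*(a) Without intermediate aggregation, $z$ is learned in time*

$$O\!\left(\frac{n}{\sigma_0^{q-2}\sigma^q}+\frac{nm}{\sigma^2}\right).$$

*(b) Put $A=\max_c|w_c(0)\cdot z|$ and $h=n/(2\cdot4^{q-1}\|z\|^2A^{q-2})$. If $A<1/2$ and every round lasts at most $h$, then $z$ is not learned before time $mh$.*

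The Gaussian maximum $A$ is of order $\sigma_0\sigma\sqrt{\log 2C}$. Part (b) thus matches Proposition 2 up to a power of $\log 2C$. When $\sigma_0\sigma$ is small, the full factor $m$ comes from repeated aggregation, and a single final average does not produce it.

### 6.3. Effect of One Intermediate Aggregation

The bound in Proposition 3 grows with $d$, and [6] reads this growth as a further delay. Theorem 1 rules out that reading in the regime considered here, since $\tau$ is independent of both $d$ and the schedule.

The power of $d$ in [6] comes from restarting the calculation of Section 2 at the overlap $\sigma^2/(m\sqrt d)$. On the actual trajectory, our proof shows that the averaged overlap in one channel never falls below $\sigma_0\sigma/2$.

## 7. Conclusion

The three convergence bounds for DART follow from one fact: training raises a concave potential, and aggregation cannot lower it. The argument needs no description of the learned weights and no separate treatment of features, noise or schedules. Like the original result, it concerns dynamics in which the loss derivative stays of constant order.

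---

# Supplementary

## A. Proofs of the Theoretical Results

**Lemma 1.** *Let $0<a\le1$, and let $\mu_j,\eta_j\ge0$ satisfy $\bar\mu>0$ and $\bar\eta\le\bar\mu a^{q-1}/4$. Suppose that $b_1,\dots,b_m$ start at values at least $a$ and are replaced by $\bar b$ at each aggregation. Suppose also that within each round they are continuously differentiable, with*

$$\dot b_j\ge\mu_j\,g(b_j)-\eta_j. \tag{5}$$

*Then $\bar b(t)\ge a$ for all $t$, and $\bar b(t)\ge1$ for all $t\ge2/(\bar\mu a^{q-2})$.*

*Proof.* Define

$$H(b)=\int_a^b\frac{ds}{g(\max(s,a))}.$$

This function is strictly increasing and concave on $\mathbb R$, with $H(a)=0$ and $H(1)\le a^{2-q}$. In any round that starts with all $b_j\ge a$, we claim that

$$\frac d{dt}H(b_j)\ge\mu_j-2\eta_ja^{1-q}. \tag{6}$$

If $b_j\ge a$, divide (5) by $g(b_j)\ge a^{q-1}$. If $b_j<a$, then $\dot b_j\le0$ at the last earlier moment when $b_j=a$, so (5) gives $\mu_j\le\eta_ja^{1-q}$. In this case

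$$\frac d{dt}H(b_j)=a^{1-q}\dot b_j\ge-\eta_ja^{1-q}\ge\mu_j-2\eta_ja^{1-q}.$$

Now let $\Psi=\frac1m\sum_jH(b_j)$, so that $\Psi(0)\ge0$. Averaging (6) gives $\dot\Psi\ge\bar\mu/2$. Jensen's inequality gives $\Psi\le H(\bar b)$, so an aggregation cannot decrease $\Psi$. By induction over the rounds,

$$H(\bar b(t))\ge\Psi(t)\ge\bar\mu t/2.$$

The induction continues because this inequality implies $\bar b\ge a$, so the next round again starts with all $b_j\ge a$. For $t\ge2/(\bar\mu a^{q-2})$ it gives $H(\bar b(t))\ge H(1)$. ∎

**Proof of Theorem 1.** Let $p_j$ be the fraction of examples in branch $j$ that contain $z$, so that $\bar p=p$. Set

$$a=\frac{\sigma_0r}{2},\qquad \mu_j=\frac{\kappa p_jr^2}{4},\qquad \eta_j=\frac1n\sum_{u\in Z_j,\ u\ne z}|u\cdot z|.$$

We use three events.

**(i)** $\|z\|\ge r/2$. This always holds for a feature. For a noisy patch, $\|z\|^2/\sigma^2$ has mean 1 and variance $2/d$. By Chebyshev's inequality, the event fails with probability at most $4/d$.

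**(ii)** Some channel $c$ has $w_c(0)\cdot z\ge\sigma_0\|z\|$. Given $z$, the channels satisfy this independently, each with probability $\Pr(\mathcal N(0,1)\ge1)>1/7$. The event fails with probability at most $e^{-C/7}$.

**(iii)** $\bar\eta\le\bar\mu a^{q-1}/4$. Distinct features are orthogonal, $\mathbb E(v_k\cdot\epsilon)^2=\sigma^2/d$, and $\mathbb E(\epsilon\cdot\epsilon')^2=\sigma^4/d$ for independent noisy patches. Hence $\mathbb E\bar\eta\le\beta/\sqrt d$. By Markov's inequality, the failure probability is at most $4\beta/(\bar\mu a^{q-1}\sqrt d)$, which is the last term of (3).

Suppose that all three hold. Take the channel from (ii) and put $b_j=w_c^j\cdot z$, so that $b_j(0)\ge a$. Taking the inner product of (1) with $z$, and using (2), (i) and $0\le g\le1$, gives (5). Lemma 1 applies, and $2/(\bar\mu a^{q-2})=\tau$. ∎

*Remark.* If the branches are initialized independently, require in (ii) one channel that satisfies the inequality in every branch. The same proof then gives Theorem 1 and Propositions 1–3 with $e^{-C/7^m}$ in place of $e^{-C/7}$.

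### A.1. Convergence time for features

**Proof of Proposition 1.** When $m=K$, we have $p=\frac1K\sum_j\rho_{k-j}=1/K$. Thus $\tau=O(K/\sigma_0^{q-2})$, and the last term of (3) equals

$$\frac{2^{q+3}}{\kappa(\sigma_0\sigma)^{q-1}}\cdot\frac{K\sigma^q}{\sqrt d}.$$

Both this term and $4/d$ are small when $\sigma^q/\sqrt d\ll1/K$.

To treat all features together, take a union bound in (ii). In (iii), $\bar\eta$ is a mean of $n$ independent terms, one for each original example, each with second moment at most $\sigma^2/d$. By Chebyshev's inequality, $\bar\eta>(1+\delta^{-1/2})\sigma/\sqrt d$ has probability at most $\delta/n$. Since $K\le n$, once $K/\sqrt d$ is small enough, (iii) holds for every feature with probability at least $1-\delta$. ∎

### A.2. Convergence time for noise

**Proof of Proposition 2.** Here $p=1/(nm)$ and $r=\sigma$. Thus $\tau=O(nm/(\sigma_0^{q-2}\sigma^q))$, and the last term of (3) equals

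$$\frac{2^{q+3}\,m\,(1+1/\sigma)}{\kappa(\sigma_0\sigma)^{q-1}}\cdot\frac n{\sqrt d}.$$

Both this term and $4/d$ are small when $d\gg n^2$. ∎

**Proof of Proposition 3.** The time $\tau$ just computed is valid for every schedule. When $d\gg n^2$ we have $\sigma_0\ge\sigma/\sqrt d$. Together with $m\le m^{q-2}$, this gives

$$\frac{nm}{\sigma_0^{q-2}\sigma^q}\le\frac{n\,m^{q-2}d^{(q-2)/2}}{\sigma^{2q-2}},$$

which proves the first statement.

For the restart from (4), take $a=\min(1,\sigma^2/(8m))$ instead. The same estimates show that (i) and (iii) hold with high probability when $d\gg n^2$. On these events, the overlap at time $T$ is at least

$$\frac{\|z\|^2}{m}-n\bar\eta\ \ge\ \frac{\sigma^2}{4m}-\frac{\sigma^2}{16m}\ \ge\ a.$$

By Lemma 1, $z$ is learned from time $T+8nm/(\kappa\sigma^2a^{q-2})$ onward. This is within the stated bound, since $a\ge\sigma^2/\sqrt d$ for large $d$. ∎

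## B. Additional Results

Nothing in this section is needed for Propositions 1–3.

### B.1. Dependence on the schedule

**Proof of Proposition 4.** Assume (i)–(iii) from the proof of Theorem 1, and let $z$ belong to branch 1. Then $\mu_1=m\bar\mu$ and $\eta_1\le m\bar\eta\le\mu_1a^{q-1}/4$.

(a) Use the channel from (ii). Lemma 1, applied to branch 1 alone, gives $b_1\ge1$ from time $\tau/m$ onward. After that time, (5) gives $\dot{\bar b}\ge\bar\mu-\bar\eta\ge\bar\mu/2$. Since $\bar b\ge a>0$ throughout, $z$ is learned by time $\tau/m+2/\bar\mu$.

(b) Take any channel, and note that $A\ge a$. As long as $|b_1|\le4A$, equation (1) gives

$$\sum_j|\dot b_j|\le\frac{\|z\|^2}{n}(4A)^{q-1}+m\bar\eta\le\frac{2\|z\|^2}{n}(4A)^{q-1}=\frac Ah.$$

Hence $|\bar b|\le2A$ up to time $mh$. Each round starts with $b_1=\bar b$ and lasts at most $h$, so $|b_1|\le3A$, and the level $4A$ is not reached in this period. Every channel therefore has $|\bar b|\le2A<1$ until time $mh$. ∎

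### B.2. Role of the assumptions

**The loss derivative.** For the exact logistic loss, without (2), Proposition 1 is false. Fix $C,\sigma,\sigma_0$ and let $K\to\infty$. Take $m=K$, $n=K^2$, $d=n^3$ and $\rho_k=1/n$ for $k\ge2$, with no intermediate aggregation.

The feature $v_1$ has frequency $1/n$ in all branches but one. Let $L_0$ be the initial loss of the exceptional branch, so that $\mathbb EL_0\le\log2+C\sigma_0(1+\sigma)$. Gradient flow satisfies $\int_0^t\|\dot w\|^2\le L_0$, so this branch moves a distance of at most $\sqrt{tL_0}$. In every channel, the overlap with $v_1$ therefore obeys

$$|\bar b(t)-\bar b(0)|\le\frac{\sqrt{tL_0}}{K}+t\left(\frac1n+\bar\eta\right).$$

For $t=O(K)$, the right side tends to zero in probability. If $\sigma_0$ is small, all initial overlaps are below $1/2$ with probability close to 1, so $v_1$ is not learned in time $O(K)$.

**The meaning of $d\gg n^2$.** The threshold in Proposition 2 cannot be independent of the scales. Take $m=1$, $\ell_u\equiv\frac12$ and $2C\le2^K<4C$, with any $n,d\ge K$. Consider the event that $z\cdot v_k<0$ for all $k$, and that each channel has a positive initial overlap with some feature. Its probability is $2^{-K}(1-2^{-K})^C>1/(8C)$.

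On this event, fix the vectors $\epsilon/\sigma$ and let $\sigma\to0$. A feature overlap that starts at $b>0$ stays at least $b$, since its cross terms are $O(\sigma)$. Each channel then has a feature $v_k$ for which

$$\frac d{dt}\,w_c\cdot z\le-\tfrac12\rho_k\,g(b)\,|z\cdot v_k|+O(\sigma^2)<0,$$

because $|z\cdot v_k|$ is proportional to $\sigma$. Since $w_c(0)\cdot z=O(\sigma)$, the patch is never learned. For small $\sigma$ the failure probability is thus at least $1/(8C)$, however large $d/n^2$ is. This exceeds $e^{-C/7}$ for large $C$.

**The idealized restart.** A patch absent from (4) may never be learned. Take $m=n=K=1$ and $\ell_u\equiv\frac12$, and restart every channel from $v_1$. With probability tending to $1/2$ as $d\to\infty$, we have $-1<z\cdot v_1<0$. Equation (1) then keeps $w_c\cdot v_1\ge1$. The overlap $w_c\cdot z$ starts negative, and its derivative at zero would be $\frac12\,z\cdot v_1<0$. It therefore stays negative forever.
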